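\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Normality Preserving Borel Automorphisms]{Normality Preserving Borel Automorphisms of $\R^n$ for an Arbitrary Finite Gaussian Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P_j=N(\theta_j,\Sigma_j)$, $0\le j\le k$, be nonsingular gaussian laws on $\R^n$ and put $q_j(x)=\frac12(x-\theta_j)'\Sigma_j^{-1}(x-\theta_j)$. Suppose that $n$ of the differences $q_j-q_0$ have a Jacobian $\Delta\not\equiv0$, and let $Z=(q_0,\dots,q_k,\Delta^2\det\Sigma_0)$. We obtain two theorems.

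(1) Some Borel automorphism carries $(P_j)$ to a second nonsingular gaussian family $(\wt P_j)$ if and only if $Z$ and $\wt Z$ satisfy the same polynomial relations. The automorphisms doing so are exactly those with $\wt Z\circ T=Z$ a.e., and for almost every real $x$ all complex solutions of $\wt Z(y)=Z(x)$ are real.

(2) Suppose also that the vectors $\Sigma_j^{-1}p$ span more than $n/2+1$ dimensions whenever $p\ne0$ is a common complex zero of the leading forms of the nonconstant linear combinations of the $q_j$. Then every Borel automorphism sending each $P_j$ to a nonsingular gaussian law is a.e.\ piecewise affine, with pieces that differ by changes of sign. The threshold cannot be lowered for any $n\ge3$.

Both characterization theorems of K. R. Parthasarathy are cases of (2) in which no such $p$ exists. When all the Jacobians vanish identically, we show that two rational identities decide whether an automorphism between the families exists.

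\medskip
\noindent{\it AMS Subject Classification\ } 62E10, 62B15, 14P05
\end{abstract}

\maketitle

\section{Introduction and preliminaries}

Basu and Khatri \cite{BK} asked for a description of the measurable maps that send every member of one class of probability measures into a second class. For gaussian classes the question was pursued by Ghosh \cite{Gh} and Mase \cite{Ma}. Nabeya and Kariya \cite{NK} treated \emph{Borel automorphisms} of $\R^n$, that is, bijections measurable in both directions. Parthasarathy \cite{P} then found two configurations of $n+1$ laws which already determine the form of an automorphism $T$ with gaussian images. If the laws share a covariance matrix and have affinely independent means, $T$ is affine \cite[Theorem 3.1]{P}. If they share a mean and their covariance matrices differ from one of them by rank one matrices in $n$ independent directions, $T$ is piecewise affine, with pieces that differ by changes of sign \cite[Theorem 4.4, Corollary 4.5]{P}.

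The question has since reappeared in the identifiability theory of latent variable models; see Xi and Bloem-Reddy \cite{XB} for a formulation through Borel automorphisms. The exponential family argument of Khemakhem et al.\ \cite{Kh} gives an affine $T$ when the log likelihood ratios span all quadratic polynomials modulo constants (see \cite[Appendix G.2]{Ki}). This takes $n(n+3)/2+1$ laws. Buchholz et al.\ \cite[Theorem 3]{Bu} need only $n+1$ laws when $T$ is differentiable and both families come from single node interventions in a linear structural equation model. Kivva et al.\ \cite{Ki} and Wu \cite{Wu} treat gaussian mixtures under maps that are assumed to be piecewise affine. In \cite{Wu} an affine symmetry group plays a role like that of our group $G$.

In this paper the means and covariance matrices are arbitrary, and $T$ is only a Borel automorphism. Proposition \ref{low} and Theorem \ref{first} together classify all finite families of nonsingular gaussian laws up to Borel automorphism. When the likelihood ratios have rank $n$, Theorem \ref{first} also describes all the automorphisms: each one chooses, at almost every point, among at most $2^n$ values of an algebraic function. Theorem \ref{second} shows that the branches of this function are affine under an explicit condition on the source family. It contains both theorems of \cite{P} and removes the common mean from the second. It also applies to every family of rank $n$ whose inverse covariance matrices are not all proportional on some plane. Examples in every dimension $n\ge3$ show that nonaffine branches occur and that the numerical threshold in the condition is optimal. We do not claim that the condition is necessary for each individual family.

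We now fix the notation. A prime denotes the transpose, without conjugation, and ``a.e.'' refers to Lebesgue measure. A \emph{family} is a tuple $\cP=(P_0,\dots,P_k)$ of nonsingular laws $P_j=N(\theta_j,\Sigma_j)$ on $\R^n$. We regard
\[
q_j(x)=\tfrac12(x-\theta_j)'\Sigma_j^{-1}(x-\theta_j),\qquad r_j=q_j-q_0
\]
as polynomials on $\C^n$. A tilde marks the corresponding objects for a second family $\wt\cP$ of the same length. A Borel automorphism $T$ \emph{carries} $\cP$ to $\wt\cP$ if $P_jT^{-1}=\wt P_j$ for all $j$. It is \emph{normality preserving} for $\cP$ if this holds for some family $\wt\cP$.

The \emph{rank} of $\cP$ is the generic rank of the Jacobian matrix of $(r_1,\dots,r_k)$, which equals the transcendence degree of $\R(r_1,\dots,r_k)$. When the rank is $n$, we number the laws, in both families simultaneously, so that
\[
R=(r_1,\dots,r_n)\quad\text{has}\quad \Delta=\det DR\not\equiv0,
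\]
and we put
\[
Z=(q_0,\dots,q_k,\ \Delta^2\det\Sigma_0).
\]
If an affine automorphism $\alpha$ carries $\cP$ to $\wt\cP$, then $\wt Z\circ\alpha=Z$. In proofs we may therefore assume that each family is \emph{standard}, meaning that its first member is $N(0,I)$.

Two elementary facts will be used.
\begin{enumerate}
\item[(F1)] If $h$ is analytic on a ball and both $h$ and $e^h$ are algebraic functions, then $h$ is constant. Otherwise restriction to a generic line would show that the exponential function is algebraic.
\item[(F2)] A Borel bijection between two conull Borel subsets of $\R^n$ agrees a.e.\ with a Borel automorphism. To see this, delete an uncountable Borel null set from the domain. The complements of the new domain and of its image are uncountable Borel sets, hence Borel isomorphic.
\end{enumerate}

\section{Borel automorphisms between two finite families of normal distributions}

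For $t\in\C^{k+1}$ let $q_t=\sum_jt_jq_j$ and $A_t=\sum_jt_j\Sigma_j^{-1}$. When $\det A_t\ne0$ we can write
\[
q_t(x)=\tfrac12(x-a_t)'A_t(x-a_t)+c_t,
\]
where $a_t$ and $c_t$ are rational in $t$. Our first proposition is the version for several laws of \cite[Proposition 2.1]{P}. Its proof goes back to \cite{NK}.

\begin{proposition}\label{hell}
If $T$ carries a standard family $\cP$ to a standard family $\wt\cP$, then $\wt r_j\circ T=r_j$ a.e.\ for every $j$, and
\begin{equation}\label{id}
\det A_t=\det\wt A_t,\qquad c_t=\wt c_t
\end{equation}
as rational functions of $t$.
\end{proposition}

\begin{proof}
Let $f_j$ be the density of $P_j$. Since $T$ is a Borel automorphism, $(\wt f_j/\wt f_0)\circ T=f_j/f_0$ a.e. Hence, for $t_j\ge0$ with $\sum t_j=1$, the number
\[
\int\prod_jf_j^{t_j}\,dx=(\det A_t)^{-1/2}e^{-c_t}\prod_j(\det\Sigma_j)^{-t_j/2}
\]
is the same for both families. On this simplex $\det A_t/\det\wt A_t$ is thus the exponential of a rational function. It is constant by (F1), and it equals $1$ at $(1,0,\dots,0)$. The other vertices give $\det\Sigma_j=\det\wt\Sigma_j$. It follows that $c_t=\wt c_t$ on the simplex and that $\wt r_j\circ T=r_j$ a.e. Homogeneity in $t$ yields \eqref{id}.
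\end{proof}

Below rank $n$ there is no further obstruction. This is a consequence of Rokhlin's theory; for related statements on simultaneous transport see \cite{WZ}.

\begin{proposition}\label{low}
Let $\cP$ and $\wt\cP$ be standard, and let $\cP$ have rank less than $n$.
\begin{enumerate}
\item Some Borel automorphism carries $\cP$ to $\wt\cP$ if and only if \eqref{id} holds.
\item There are a Borel automorphism $S$ preserving each $P_j$ and a nonempty open set $O$ such that $S$ agrees with no rational map on any subset of $O$ of positive measure.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $r=(r_1,\dots,r_k)$. By the constant rank theorem, near almost every point there are analytic coordinates $(\eta,u)\in\R^{n-1}\times\R$ in which $r$ depends on $\eta$ alone. Replacing $u$ by an integral of the density in the $u$ direction, we may assume that $P_0$ has constant density in these coordinates. In particular, almost all conditional laws of $P_0$ given $r$ are nonatomic.

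(1) Necessity is Proposition \ref{hell}. Assume \eqref{id}. Then $\int e^{-q_t}dx=\int e^{-\wt q_t}dx$ for real $t$ near $(1,0,\dots,0)$. By uniqueness of Laplace transforms, $r$ and $\wt r$ have the same law $\nu$ under $N(0,I)$. They therefore satisfy the same polynomial relations, and $\wt\cP$ also has rank less than $n$.

Rokhlin's theorem \cite{Ro} states that a standard probability space, equipped with a statistic of law $\nu$ whose conditional laws are nonatomic, is isomorphic modulo null sets to the product of $\nu$ and Lebesgue measure on $[0,1]$, with the statistic becoming the first projection. Applying it twice and using (F2), we obtain $T$ with $P_0T^{-1}=\wt P_0$ and $\wt r\circ T=r$ a.e. Since $dP_j/dP_0$ is proportional to $e^{-r_j}$, this $T$ carries $\cP$ to $\wt\cP$.

(2) Let $O$ be a coordinate box as above, scaled so that $0<u<1$. Let $\beta$ flip the binary digits in the even places of each irrational $u$, and fix the rationals. It is a measure preserving involution. Put $S(\eta,u)=(\eta,\beta(u))$ on $O$ and let $S$ be the identity elsewhere. Then $S$ preserves $P_0$ and $r$, hence each $P_j$.

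If the assertion failed, Fubini's theorem would make $\beta$ agree with an analytic function on a set of positive measure. As $\beta$ is injective and measure preserving, that function has derivative $\pm1$. So $\beta(u)-u$ or $\beta(u)+u$ is constant on a set of positive measure. This is impossible, because the first determines all the even digits of $u$ and the second all the odd digits.
\end{proof}

In rank $n$ a new invariant appears. The step below which shows that $q_0$ is preserved is close to a theorem of \`Eidlin \cite{Ei} on algebraic maps preserving a gaussian measure.

\begin{proposition}\label{ZT}
Let $\cP$ have rank $n$. A Borel automorphism $T$ carries $\cP$ to $\wt\cP$ if and only if $\wt Z\circ T=Z$ a.e.
\end{proposition}

\begin{proof}
Take both families standard. Under either hypothesis $\wt R\circ T=R$ a.e. Preimages of null sets under $R$ are null, and the critical values of $\wt R$ form a null set. Hence $\wt\Delta(Tx)\ne0$ a.e. By the inverse function theorem, almost all of $\R^n$ is a countable disjoint union of Borel sets $E$ of positive measure with the following property: $E$ lies in a ball on which $\Delta\neq0$ and on which there is an analytic map $\tau$ with
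\[
\wt R\circ\tau=R,\qquad T=\tau\ \text{ on }E.
\]
The map $\tau$ is algebraic, since each coordinate $y_i$ is algebraic over $\R(\wt R(y))$. Also $\det D\tau=\Delta/(\wt\Delta\circ\tau)$. For Borel sets $F\subset E$, injectivity gives
\begin{equation}\label{cv}
\wt P_0(TF)=(2\pi)^{-n/2}\int_Fe^{-\wt q_0\circ\tau}\,|\det D\tau|\,dx.
\end{equation}

Suppose that $\wt Z\circ T=Z$ a.e. Then the right side of \eqref{cv} is $P_0(F)$. Summing over the sets $E$, we see that their images have total $\wt P_0$-measure one and that $P_0T^{-1}=\wt P_0$. As $\wt r_j\circ T=r_j$ a.e., $T$ carries $\cP$ to $\wt\cP$.

Conversely, let $T$ carry $\cP$ to $\wt\cP$ and put $h=\wt q_0\circ\tau-q_0$. By \eqref{cv}, $|\det D\tau|=e^h$ a.e.\ on $E$, hence on the whole ball. By (F1), $h$ is constant.

Let $M(\rho;u)$ and $\wt M(\rho;u)$ in $\R(\rho_1,\dots,\rho_n)[u]$ be the monic minimal polynomials of $q_0$ over $\R(R)$ and of $\wt q_0$ over $\R(\wt R)$. Substituting $y=\tau(x)$ in $\wt M(\wt R;\wt q_0)=0$ gives $\wt M(R;q_0+h)=0$. By irreducibility,
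\[
\wt M(\rho;u+h)=M(\rho;u).
\]
At most one number $h$ satisfies this identity, so $h$ does not depend on $E$. Thus $\wt q_0\circ T=q_0+h$ a.e. Both $\wt q_0\circ T$ and $q_0$ have mean $n/2$ under $P_0$, so $h=0$. It follows that $\wt q_j\circ T=q_j$ and $\wt\Delta^2\circ T=\Delta^2$ a.e.
\end{proof}

\section{The first characterization theorem}

We say that $Z$ and $\wt Z$ \emph{satisfy the same relations} if, for every polynomial $F$ in $k+2$ variables, $F\circ Z\equiv0$ is equivalent to $F\circ\wt Z\equiv0$. This is a statement about complex points. The work in this section consists in passing from complex to real points.

Let $\cP$, $\wt\cP$ be standard families of rank $n$ for which $Z$ and $\wt Z$ satisfy the same relations. Then $Z(\C^n)$ and $\wt Z(\C^n)$ have the same Zariski closure $\mathcal V\subset\C^{k+2}$, which is irreducible of dimension $n$. For $v=(v_0,\dots,v_{k+1})\in\mathcal V$ put $\pr(v)=(v_1-v_0,\dots,v_n-v_0)$, so that $R=\pr\circ Z$ and $\wt R=\pr\circ\wt Z$. Let
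\[
m=[\C(z_1,\dots,z_n):\C(Z)],
\]
and define $\wt m$ in the same way.

A dominant morphism between irreducible complex varieties of equal dimension is finite and unramified over a dense Zariski open set. So there is a nonzero polynomial $\phi$ on $\C^n$ such that, with $\Omega=\{\phi\ne0\}$, both maps in
\[
R^{-1}(\Omega)\xrightarrow{\ Z\ }\pr^{-1}(\Omega)\xrightarrow{\ \pr\ }\Omega
\]
are finite unramified coverings, the first with $m$ sheets. Multiplying $\phi$ by further factors, we may assume that it has real coefficients, that each $\phi(R)z_i$ is integral over $\C[R]$, and that the same statements hold for $\wt\cP$. Integrality gives a constant $K$ with
\begin{equation}\label{growth}
|\phi(R(z))|\,(1+\|z\|)\le K(1+\|R(z)\|)^K,\qquad z\in\C^n.
\end{equation}
For a polynomial $f$, the fibre average
\[
f^\flat(v)=\frac1m\sum_{Z(z)=v}f(z),\qquad v\in\pr^{-1}(\Omega),
\]
is a normalized field trace, hence a rational function on $\mathcal V$. For a polynomial $\wt f$ attached to the second family, $\wt f^\flat$ is formed with $\wt Z$ and $\wt m$.

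Finally, when $\det A_t\neq0$, put
\[
\langle f\rangle_t=\bigl[\exp(\tfrac12\nabla'A_t^{-1}\nabla)f\bigr](a_t).
\]
This is a rational function of $t$. For real $t$ with $A_t$ positive definite it is the mean of $f$ under $N(a_t,A_t^{-1})$. The symbol $\langle\wt f\rangle_t$ is formed with $\wt A_t$ and $\wt a_t$.

Write $dV$ for Lebesgue measure on $\C^n$. The following lemma is the gaussian case of a familiar principle, by which an integral over a complex space splits into a holomorphic and an antiholomorphic factor; compare \cite{CM}.

\begin{lemma}\label{osc}
For polynomials $f,g$, locally uniformly on $\{\det A_t\ne0\}$,
\[
\lim_{\varepsilon\downarrow0}\int_{\C^n}f\,\overline g\;e^{\overline{q_t}-q_t-\varepsilon\|z\|^2}\,dV
=\kappa_t\,\langle f\rangle_t\,\overline{\langle g\rangle_{-t}},\qquad
\kappa_t=\frac{\pi^ne^{\overline{c_t}-c_t}}{|\det A_t|}.
\]
\end{lemma}

\begin{proof}
In the variables $w=(z,\bar z)$ the exponent is a polynomial with quadratic part $-\frac12w'M_\varepsilon w$, where
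\[
M_\varepsilon=\begin{pmatrix}A_t&\varepsilon I\\ \varepsilon I&-\overline{A_t}\end{pmatrix}.
\]
Its real part is $-\varepsilon\|z\|^2$. Let $w_\varepsilon\in\C^{2n}$ be its critical point and $\gamma_\varepsilon$ its critical value. The gaussian integration formula shows that the integral equals
\[
\pi^n\det(A_t\overline{A_t}+\varepsilon^2I)^{-1/2}\,e^{\gamma_\varepsilon}\,
\bigl[\exp(\tfrac12\nabla_w'M_\varepsilon^{-1}\nabla_w)(f\overline g)\bigr](w_\varepsilon).
\]
To check the first two factors, diagonalize $A_t$ by a unitary congruence and use $\iint e^{-2i\lambda xy-\varepsilon(x^2+y^2)}dx\,dy=\pi(\lambda^2+\varepsilon^2)^{-1/2}$. The displayed expression is continuous in $(t,\varepsilon)$ up to $\varepsilon=0$. There $M_0$ is block diagonal, $w_0=(a_t,\overline{a_t})$ and $\gamma_0=\overline{c_t}-c_t$. Since $A_{-t}=-A_t$ and $a_{-t}=a_t$, the lemma follows.
\end{proof}

\begin{lemma}\label{transfer}
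If $f,\wt f$ are polynomials with $f^\flat=\wt f^\flat$, then $\langle f\rangle_t=\langle\wt f\rangle_t$.
\end{lemma}

\begin{proof}
Put $Q=(q_0,\dots,q_k)$, $g=\phi(R)^{2\ell}$ and $\wt g=\phi(\wt R)^{2\ell}$. By \eqref{growth} we can take $\ell$ so large that $(1+|f|)|g|$ is bounded by a multiple of $(1+\|z\|)^{-2n-1}$ times a power of $1+\|Q(z)\|$, and likewise for the second family. The image $\mu_f$ of $m^{-1}f\overline g\,dV$ under $Q$ is then a tempered measure on $\C^{k+1}$.

The real Jacobian of $R:\C^n\to\C^n$ is $|\Delta|^2$, the modulus of the last coordinate of $Z$. So for every test function $F$,
\[
\int F\,d\mu_f=\int_\Omega\overline{\phi(\rho)}^{\,2\ell}\sum_{\pr(v)=\rho}\frac{F(v_0,\dots,v_k)\,f^\flat(v)}{|v_{k+1}|}\,dV(\rho).
\]
Hence $\mu_f=\wt\mu_{\wt f}$, and similarly $\mu_1=\wt\mu_1$.

Take Fourier transforms with the kernel $\exp(\overline{t'\xi}-t'\xi)$, $\xi\in\C^{k+1}$. By dominated convergence, $\mu_f$ is the limit, as a tempered distribution, of the images of $m^{-1}f\overline g\,e^{-\varepsilon\|z\|^2}dV$. Lemma \ref{osc} therefore identifies its transform on $\{\det A_t\ne0\}$. Wherever $\det A_t\det\wt A_t\neq0$ we obtain
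\begin{align*}
m^{-1}\kappa_t\,\langle f\rangle_t\,\overline{\langle g\rangle_{-t}}&=\wt m^{-1}\wt\kappa_t\,\langle\wt f\rangle_t\,\overline{\langle\wt g\rangle_{-t}},\\
m^{-1}\kappa_t\,\overline{\langle g\rangle_{-t}}&=\wt m^{-1}\wt\kappa_t\,\overline{\langle\wt g\rangle_{-t}}.
\end{align*}
Since $g>0$ a.e.\ on $\R^n$, we have $\langle g\rangle_t>0$ when all $t_j>0$. So the rational function $\langle g\rangle_{-t}$ is not identically zero, and for generic $t$ we may divide the first identity by the second.
\end{proof}

\begin{lemma}\label{count}
For almost every $\rho\in\R^n$ and every $z\in\C^n$ with $R(z)=\rho$,
\begin{equation}\label{cnt}
\#\{y\in\R^n:\wt Z(y)=Z(z)\}=m\,1_{\R^n}(z).
\end{equation}
\end{lemma}

\begin{proof}
Let $t$ be real and near $(1,0,\dots,0)$. Lemma \ref{transfer}, applied to the pairs $q_j,\wt q_j$, shows that $\int_{\R^n}e^{-q_t}$ and $\int_{\R^n}e^{-\wt q_t}$ have the same logarithmic derivatives. They agree at $(1,0,\dots,0)$, so they are equal. Consequently
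\[
\int_{\R^n}fe^{-q_t}\,dx=\int_{\R^n}\wt fe^{-\wt q_t}\,dy\qquad\text{whenever }f^\flat=\wt f^\flat.
\]
Take $q_t=q_0+\sum_{j=1}^ns_jr_j$ with $s$ small. By uniqueness of Laplace transforms, the image of $fe^{-q_0}dx$ under $R$ equals the image of $\wt fe^{-\wt q_0}dy$ under $\wt R$.

Let $h$ be a monomial. Since $y$ is algebraic over $\C(\wt R)$, we have $\C(y)=\C(\wt R)[y]$. So there is a polynomial $\psi\ne0$ for which $\wt f=\psi(\wt R)\cdot(h^\flat\circ\wt Z)$ is a polynomial. With $f=\psi(R)h$ we have $f^\flat=\wt f^\flat$. Compare the densities of the two image measures and cancel $\psi(\rho)$. With $\omega(v)=|e^{-v_0}|\,|v_{k+1}|^{-1/2}>0$ this gives
\[
\sum_{x\in\R^n,\ R(x)=\rho}h(x)\,\omega(Z(x))=\sum_{y\in\R^n,\ \wt R(y)=\rho}h^\flat(\wt Z(y))\,\omega(\wt Z(y))
\]
for almost every $\rho\in\Omega\cap\R^n$. There are only countably many monomials, so for almost every $\rho$ the identity holds for all polynomials $h$ at once. Choose $h$ equal to $1$ at $z$ and to $0$ at the other points of the finite set $R^{-1}(\rho)\subset\C^n$. After division by $\omega(Z(z))/m$ the identity becomes \eqref{cnt}.
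\end{proof}

\begin{theorem}\label{first}
Let $\cP$ be a family of rank $n$ and let $m=[\C(z):\C(Z)]$. Then $m\le2^n$, and for any family $\wt\cP$ the following are equivalent:
\begin{enumerate}
\item[(i)] some Borel automorphism carries $\cP$ to $\wt\cP$;
\item[(ii)] $Z$ and $\wt Z$ satisfy the same relations.
\end{enumerate}
In that case $\wt\cP$ has rank $n$ and $\wt m=m$. For almost every $x\in\R^n$ the system $\wt Z(y)=Z(x)$ has exactly $m$ solutions $y\in\C^n$, and all of them are real. A Borel automorphism $T$ carries $\cP$ to $\wt\cP$ if and only if $T(x)$ is one of these solutions for almost every $x$.
\end{theorem}

\begin{proof}
The bound on $m$ is B\'ezout's theorem applied to $R$. An automorphism as in (i) preserves null sets in both directions, so Proposition \ref{ZT} gives (ii).

Assume (ii), with both families standard. Then $\wt\Delta\not\equiv0$. Let $\Omega_0\subset\Omega\cap\R^n$ be a conull Borel set on which Lemma \ref{count} holds, both as stated and with the families interchanged. Let $v\in\pr^{-1}(\Omega_0)$. The left side of \eqref{cnt} depends only on $Z(z)$. So either neither of the fibres $Z^{-1}(v)$, $\wt Z^{-1}(v)$ has a real point, or both consist of real points and $m=\wt m$. The second case occurs for $v=Z(x)$ whenever $x$ lies in the conull set $R^{-1}(\Omega_0)\cap\R^n$.

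Match the points of $Z^{-1}(v)$ with those of $\wt Z^{-1}(v)$ in lexicographic order. This defines a bijection from $R^{-1}(\Omega_0)\cap\R^n$ onto $\wt R^{-1}(\Omega_0)\cap\R^n$. It is Borel, being the restriction of a semialgebraic map. By (F2) it agrees a.e.\ with a Borel automorphism. Proposition \ref{ZT} now gives both (i) and the last assertion.
\end{proof}

\begin{corollary}\label{rat}
For an arbitrary family $\cP$ the following are equivalent:
\begin{enumerate}
\item[(i)] every normality preserving Borel automorphism agrees a.e.\ with a rational map;
\item[(ii)] every Borel automorphism preserving each $P_j$ is the identity a.e.;
\item[(iii)] $\cP$ has rank $n$ and $\C(Z)=\C(z)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Under (iii), every image family has $\wt m=1$. Then $y$ is a rational function of $\wt Z(y)$, and the equation $\wt Z\circ T=Z$ gives (i) and (ii). If the rank is less than $n$, both fail by Proposition \ref{low}. If the rank is $n$ and $m>1$, apply Theorem \ref{first} with $\wt\cP=\cP$. It gives two disjoint small open subsets of $\R^n$ and a diffeomorphism between them that preserves $Z$. Interchanging these sets and fixing all other points violates both (i) and (ii).
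\end{proof}

\begin{remark}
With $\wt\cP=\cP$, Theorem \ref{first} says that the complex fibre of $Z$ through almost every real point is entirely real. This resembles the property of the real fibered morphisms studied by Kummer and Shamovich \cite{KS}.
\end{remark}

\section{The second characterization theorem}

We next give a condition under which the $m$ solutions in Theorem \ref{first} are affine functions. Call $p\in\C^n\setminus\{0\}$ a \emph{null direction} of $\cP$ if the homogeneous part of highest degree of every nonconstant real linear combination of $q_0,\dots,q_k$ vanishes at $p$. Put
\[
d(p)=\dim_{\C}\operatorname{span}\{\Sigma_0^{-1}p,\dots,\Sigma_k^{-1}p\}.
\]
Our condition, which is invariant under affine automorphisms, is
\begin{equation}\label{N}
d(p)>\frac n2+1\quad\text{for every null direction }p.
\end{equation}
In particular, it holds when there is no null direction.

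In the next two lemmas, $\cP$ is a standard family of rank $n$ satisfying \eqref{N}, and some Borel automorphism carries it to the standard family $\wt\cP$. We keep the notation of Section 3 and write
\[
\Phi f(y)=f^\flat(\wt Z(y))=\frac1m\sum_{Z(x)=\wt Z(y)}f(x).
\]
The first lemma rests on a comparison of Jacobians of the kind used for Noether--Fano inequalities in birational geometry.

\begin{lemma}\label{poles}
If $f$ is a polynomial of degree at most $2$, then $\Phi f$ is a polynomial.
\end{lemma}

\begin{proof}
Let $H=\{y\in\C^n:\phi(\wt R(y))=0\}$. Off $H$, the $m$ solutions $x$ of $Z(x)=\wt Z(y)$ are locally holomorphic functions of $y$, and
\begin{equation}\label{jac}
\det(\partial x/\partial y)=\wt\Delta(y)/\Delta(x)=\pm1.
\end{equation}
A rational function with no polar hypersurface is a polynomial. So it suffices to extend $\Phi f$ holomorphically across the smooth points of $H$.

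Near such a point take polydisc coordinates $(\sigma,\eta)\in\C\times\C^{n-1}$ with $H=\{\sigma=0\}$. After a substitution $\sigma=s^b$, with $b$ a positive integer, all the solutions become single valued. By \eqref{growth} they are meromorphic. Write one of them as $x=s^{-\nu}u(s,\eta)$, with $u$ holomorphic and $\nu\ge0$ minimal. We claim that $2\nu<b$.

Suppose $\nu>0$ and fix $\eta$ with $p=u(0,\eta)\ne0$. Each $q_j(x)=\wt q_j(y)$ stays bounded as $s\to0$, so $p$ is a null direction. Let $d=d(p)$, and choose $j_1,\dots,j_d$ so that the vectors $\Sigma_{j_i}^{-1}p$ are independent. Complete them to a basis of $\C^n$ by vectors $e_{d+1},\dots,e_n$, and put
\[
F(x)=\bigl(q_{j_1}(x),\dots,q_{j_d}(x),\,e_{d+1}'x,\dots,e_n'x\bigr).
\]
We compute in two ways the order in $s$ of $J=\det\partial F/\partial(s,\eta)$ at the chosen $\eta$.

Since $s^\nu\nabla q_j(x)\to\Sigma_j^{-1}p$, the determinant of $\partial F/\partial x$ has order exactly $-d\nu$. By \eqref{jac}, the determinant of $\partial x/\partial(s,\eta)$ has order $b-1$. So $J$ has order $b-1-d\nu$.

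On the other hand, the first $d$ components of $F$ equal $\wt q_{j_i}(y)$ and are holomorphic in $(s,\eta)$. The other $n-d$ rows of $\partial F/\partial(s,\eta)$ have order at least $-\nu$, except in the column of $\partial/\partial s$, where the order is at least $-\nu-1$. So $J$ has order at least $-(n-d)\nu-1$.

Together these give $(2d-n)\nu\le b$. By \eqref{N} we have $2d-n>2$, and the claim follows. Hence $\Phi f=O(|\sigma|^{-\gamma})$ locally, for some $\gamma<1$. As $\Phi f$ is single valued in $\sigma$, its singularity along $H$ is removable.
\end{proof}

\begin{lemma}\label{orth}
There are orthogonal matrices $U_1,\dots,U_m$ with $Z\circ U_i=\wt Z$ such that, for almost every $y\in\R^n$, the solutions of $Z(x)=\wt Z(y)$ are $U_1y,\dots,U_my$.
\end{lemma}

\begin{proof}
Let $Y$ have law $N(0,I)$. Given $Y$, choose $X$ uniformly among the $m$ solutions of $Z(X)=\wt Z(Y)$, which are real by Theorem \ref{first}. Under $N(0,I)$ the statistics $Z$ and $\wt Z$ have the same law, by Proposition \ref{ZT}. The conditional law given $Z$ is uniform on the fibre, because $q_0$ and $|\Delta|$ are constant there. So $X$ has law $N(0,I)$. Moreover
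\[
\|X\|=\|Y\|,\qquad \mathbb E[f(X)\mid Y]=\Phi f(Y).
\]
If $f$ is homogeneous of degree $i\in\{1,2\}$, then $|\Phi f(y)|$ is at most a constant times $\|y\|^i$ on $\R^n$. The polynomial $\Phi f$ is therefore homogeneous of degree $i$. For real symmetric $B$ define the symmetric matrix $\Lambda(B)$ by
\[
\mathbb E[X'BX\mid Y]=Y'\Lambda(B)Y.
\]
The linear map $\Lambda$ fixes $I$ and preserves traces and positive semidefiniteness. Let $\mathcal J$ be the linear space of those $B$ for which $X'BX=Y'\Lambda(B)Y$ almost surely.

We first show that $\mathcal J$ is closed under squaring. Let $B\in\mathcal J$ and $C=\Lambda(B)$. Comparing cumulants of $X'BX$ and $Y'CY$ gives $\tr B^i=\tr C^i$ for all $i$. If $B=\sum\lambda_i\Pi_i$ is the spectral resolution, then
\[
\Lambda(B^2)-C^2=\sum_i(\lambda_iI-C)\,\Lambda(\Pi_i)\,(\lambda_iI-C)\ge0,
\]
which is Kadison's inequality \cite{Ka}. The left side has trace zero, so $\Lambda(B^2)=C^2$. Now $X'B^2X$ and its conditional expectation $Y'C^2Y$ have the same variance, namely $2\tr B^4=2\tr C^4$. They are therefore equal almost surely. Polarization gives
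\begin{equation}\label{gram}
(B_1X)'(B_2X)=(\Lambda(B_1)Y)'(\Lambda(B_2)Y)\quad\text{a.s.},\qquad B_1,B_2\in\mathcal J.
\end{equation}

Write $q_j(x)=\frac12x'\Sigma_j^{-1}x+b_j'x+\text{const}$. Since $\Phi q_j=\wt q_j$, we have $\Lambda(\Sigma_j^{-1})=\wt\Sigma_j^{-1}$ and $\mathbb E[b_j'X\mid Y]=\wt b_j'Y$. The variance of $q_j(X)=\wt q_j(Y)$ is, on each side, the sum of the variances of the quadratic and linear parts. Conditioning increases neither of these, so it preserves both. Thus $\Sigma_j^{-1}\in\mathcal J$ and $b_j'X=\wt b_j'Y$ almost surely. In particular $b_jb_j'\in\mathcal J$ and $\Lambda(b_jb_j')=\wt b_j\wt b_j'$.

Apply \eqref{gram} to these matrices and cancel the factors $b_j'X=\wt b_j'Y$, which are almost surely nonzero unless $b_j=\wt b_j=0$. We find that the vectors $\Sigma_j^{-1}X$, $b_j$ have the same Gram matrix as the vectors $\wt\Sigma_j^{-1}Y$, $\wt b_j$. Hence
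\[
\nabla q_i(X)'\nabla q_j(X)=\nabla\wt q_i(Y)'\nabla\wt q_j(Y)\quad\text{a.s.},\qquad0\le i,j\le k.
\]

Let $x(y)$ be one of the $m$ analytic solutions on a real ball disjoint from $H$. Then $\nabla\wt q_j(y)=(Dx)'\nabla q_j(x)$, and the vectors $\nabla q_j(x)$ span $\R^n$. So $Dx$ is orthogonal a.e.\ on the ball, hence everywhere on it. A smooth map of a ball with orthogonal derivative is an affine isometry, and $\|x(y)\|=\|y\|$ makes it linear. We obtain $m$ distinct orthogonal matrices $U_i$. The polynomial identities $Z\circ U_i=\wt Z$ hold on the ball, hence everywhere. For almost every $y$ the points $U_iy$ are distinct, so they are all the solutions.
\end{proof}

Let $G$ be the group of affine automorphisms preserving each $P_j$. Let $D_n$ be the group of diagonal matrices with diagonal entries $\pm1$.

\begin{lemma}\label{group}
If $\cP$ is standard and has rank $n$, then $G\subset U'D_nU$ for some orthogonal $U$. Moreover, $G$ is trivial if and only if no proper subspace of $\R^n$ contains every $\theta_j$ and is invariant under every $\Sigma_j$.
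\end{lemma}

\begin{proof}
The group $G$ consists of the orthogonal matrices which commute with each $\Sigma_j$ and fix each $\theta_j$. For $g\in G$ put $S=g-g'$. Then $S\theta_j=0$ and $\Sigma_j^{-1}S$ is skew symmetric, so $\nabla q_j(x)'Sx=0$ for all $j$ and $x$. The gradients span $\R^n$ for almost every $x$, hence $S=0$. Thus $G$ consists of symmetric involutions. It is therefore abelian, and one orthogonal matrix diagonalizes all its elements.

The fixed space of any $g\ne I$ in $G$ is a proper subspace of the stated kind. Conversely, the orthogonal reflection in such a subspace belongs to $G$.
\end{proof}

As in \cite{P}, a \emph{Lebesgue partition} is a finite collection of Borel sets that partitions $\R^n$ up to null sets.

\begin{theorem}\label{second}
Let $\cP$ be a family satisfying \eqref{N}.
\begin{enumerate}
\item Suppose that $\cP$ has rank $n$. Then $G$ is affinely conjugate to a subgroup of $D_n$. A Borel automorphism $T$ is normality preserving for $\cP$ if and only if
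\[
T(x)=\sum_{g\in G}1_{E_g}(x)\,\alpha(g(x))\quad\text{a.e.},
\]
where $\alpha$ is an affine automorphism and both $\{E_g\}$ and $\{g(E_g)\}$ are Lebesgue partitions. In that case $P_jT^{-1}=P_j\alpha^{-1}$ for all $j$.
\item All normality preserving Borel automorphisms for $\cP$ are affine a.e.\ if and only if $\cP$ has rank $n$ and no proper subspace of $\R^n$ contains every $\theta_j-\theta_0$ and is invariant under every $\Sigma_j\Sigma_0^{-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The assertion about $G$ is Lemma \ref{group}. Let $T$ carry $\cP$ to $\wt\cP$, and take both families standard. By Proposition \ref{ZT} and Lemma \ref{orth}, for almost every $x$ we have $T(x)=U_i^{-1}x$ for some $i$. Since $q_j\circ U_i=\wt q_j$ for all $i,j$, each $U_1U_i^{-1}$ lies in $G$. Put $\alpha=U_1^{-1}$ and $E_g=\{x:T(x)=\alpha gx\}$. These sets form a Lebesgue partition. So do the sets $g(E_g)=\alpha^{-1}T(E_g)$, because $T$ is bijective and preserves null sets.

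Conversely, if both collections are Lebesgue partitions, the map equal to $g$ on $E_g$ preserves each $P_j$. Hence $P_jT^{-1}=P_j\alpha^{-1}$.

(2) By Lemma \ref{group}, the stated condition means that the rank is $n$ and $G$ is trivial. It is sufficient by (1). If the rank is less than $n$, Proposition \ref{low} gives a nonaffine automorphism. If the rank is $n$ and $g\in G$ is not the identity, interchange a small ball with its disjoint image under $g$ and fix all other points.
\end{proof}

\begin{corollary}\label{cases}
The conclusion of Theorem \ref{second}(1) holds in each of the following cases:
\begin{enumerate}
\item[(i)] $k=n$, the polynomials $r_1,\dots,r_n$ are nonconstant, and their homogeneous parts of highest degree have no common zero in $\C^n\setminus\{0\}$;
\item[(ii)] $\cP$ has rank $n$, and there is no two dimensional subspace of $\R^n$ on which the forms $x'\Sigma_j^{-1}x$, $0\le j\le k$, are all proportional;
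\item[(iii)] $\cP$ has rank $n$, and $n\le2$.
\end{enumerate}
\end{corollary}

\begin{proof}
We check that the rank is $n$ and that there is no null direction. In case (i) the second point is immediate. The hypothesis also makes $R:\C^n\to\C^n$ proper, so its fibres are finite and the rank is $n$.

If $p=a+ib$ is a null direction, with $a,b$ real, then $a'\Sigma_j^{-1}a=b'\Sigma_j^{-1}b$ and $a'\Sigma_j^{-1}b=0$ for all $j$. So $a,b$ span a plane on which the forms are proportional. This settles (ii) and the case $n=1$. If $n=2$, it follows that $q_j-\lambda_jq_0$ has degree at most one for suitable $\lambda_j$. Its linear part vanishes at $a$ and $b$, so it is constant. The rank is then at most one, contrary to (iii).
\end{proof}

\begin{remark}
Both theorems of \cite{P} fall under case (i). For a common covariance matrix and affinely independent means, the $r_j$ have independent linear parts and $G$ is trivial, so $T$ is affine. Now let $\Sigma_0=I$ and $\Sigma_j=I+\varepsilon_ju_ju_j'$, where $0\ne\varepsilon_j>-1$ and $\{u_j\}$ is a basis of unit vectors. The leading part of $r_j$ is a nonzero multiple of $(u_j'x)^2$, \emph{whatever the means are}. When both families are standard, Lemma \ref{group} puts the pieces $\alpha g$ in the form $VsU$ of \cite{P}, with $U,V$ orthogonal and $s\in D_n$.
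\end{remark}

\begin{remark}\label{sharp}
Condition \eqref{N} says that $d(p)\ge\lfloor n/2\rfloor+2$. For every $n\ge3$ there is a family of rank $n$ with $d(p)=\lfloor n/2\rfloor+1$ for all null directions, which has a normality preserving Borel automorphism agreeing with no affine map on any set of positive measure. In both constructions below $P_0=N(0,I)$.

For $n=3$, identify $\R^3$ with $\C\times\R$ and put
\[
T(\zeta,w)=\Bigl(\zeta\,\frac{w+i}{w-i},\ w\Bigr).
\]
This nonaffine real analytic diffeomorphism rotates each plane $w=\text{const}$, so it preserves $P_0$. Let $P_1,P_2,P_3$ have densities relative to $P_0$ proportional to
\[
e^{w},\qquad e^{\frac12\operatorname{Re}(\zeta(w+i))},\qquad e^{\frac12\operatorname{Im}(\zeta(w+i))}.
\]
These laws are gaussian. Their images are given by the same formulas with $w-i$ in place of $w+i$, and are gaussian too. Here $\Delta$ is a nonzero multiple of $1+w^2$. In the three real coordinates the null directions are the multiples of $(1,\pm i,0)$, and $d(p)=2$.

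For $n\ge4$ let $l=\lfloor n/2\rfloor$ and write $x=(u,v)\in\R^l\times\R^l$, with one more coordinate $w$ when $n$ is odd. Put
\[
T(u,v)=\Bigl(\frac{\|v\|}{\|u\|}\,u,\ \frac{\|u\|}{\|v\|}\,v\Bigr),
\]
leaving $w$ unchanged and fixing the points where $u=0$ or $v=0$. This involution preserves $P_0$, since the two radii and the two directions are independent and the radii have the same law. It preserves each product $u_av_b$ and interchanges $\|u\|^2$ with $\|v\|^2$. It therefore permutes the gaussian laws whose densities relative to $P_0$ are proportional to
\[
e^{u_av_b/2}\ \ (1\le a,b\le l),\qquad e^{-\|u\|^2},\qquad e^{-\|v\|^2},\qquad e^{w}\ \ (n\text{ odd}).
\]
These functions determine a generic point up to the sign of $(u,v)$, so the rank is $n$. The null directions are given by $u'u=v'v=0$, with one of $u,v$ zero and with $w=0$. Each has $d(p)=l+1$. Finally, $T$ is analytic and nonaffine on the connected conull set $\{u\neq0,\ v\neq0\}$, so it agrees with an affine map only on a null set.
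\end{remark}

\begin{remark}
In rank $n$ the identities \eqref{id} do not suffice for the existence of $T$. Let $C=\diag(-1,0,1)$ and
\[
B=\begin{pmatrix}0&1&\sqrt2\\1&0&0\\\sqrt2&0&0\end{pmatrix},\qquad
\wt B=\begin{pmatrix}0&\sqrt2&0\\\sqrt2&0&1\\0&1&0\end{pmatrix}.
\]
Let $\cP$ consist of the centred laws with inverse covariance matrices $I$, $2I$, $I+C/2$, $I+B/2$, and form $\wt\cP$ with $\wt B$ in place of $B$. Both $\det(aI+bC+cB)$ and $\det(aI+bC+c\wt B)$ equal $a(a^2-b^2)-c^2(3a+b)$, so \eqref{id} holds. This is an instance of the classical nonuniqueness of symmetric determinantal representations of plane cubics.

The forms $x'x$, $x'Cx$, $x'Bx$ have no common nonzero complex zero. By Corollary \ref{cases}(i), a Borel automorphism carrying $\cP$ to $\wt\cP$ would yield an orthogonal $\alpha$ with $\alpha C\alpha'=C$ and $\alpha B\alpha'=\wt B$. The first equation forces $\alpha\in D_3$, and then the second fails.
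\end{remark}

\end{document}
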